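\documentclass[11pt]{article}
\usepackage{a4wide,latexsym,amsmath}

\newcommand{\calS}{{\cal S}}
\newcommand{\calO}{{\cal O}}
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}

\title{A short proof of the refined asymptotic complexity bounds\\
for nonconvex optimization methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gratton, Sim and Toint have shown that the $\calO(\epsilon^{-\beta})$
complexity bound of many descent methods is in fact $o(\epsilon^{-\beta})$
along each fixed run. We give a short proof of their theorem, explicit bound
included, from a single counting inequality. The refined order is obtained by
applying the standard bound from a late iterate instead of the initial one, and
needs neither a case analysis nor a median iteration. One assumption of the
theorem turns out to be unnecessary. We then use the proof to quantify the gain
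over the standard bound, and show by an example that the explicit bound must be
restricted to small $\epsilon$.
\end{abstract}

\section{Introduction}

A descent method which gains a multiple of $\epsilon^\beta$ in the objective
function at each successful iteration, for as long as its optimality measure
exceeds $\epsilon$, can only afford $\calO(\epsilon^{-\beta})$ such iterations.
This count underlies much of the complexity theory of nonconvex optimization
\cite{CartGoulToin22,Nest04}. Gratton, Sim and Toint
\cite[Th.~2.1]{GratSimToin25} proved that the number of iterations is actually
$o(\epsilon^{-\beta})$ when the sequence of iterates is fixed and $\epsilon$
tends to zero. Their proof sums the decreases over the later half of the
successful iterations. Gratton and Toint \cite{GratToin26} use the same halving
for the difference-of-convex algorithm.

Results of this type are relatives of Olivier's theorem \cite{Oliv27}, which
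states that a non-increasing summable sequence is $o(1/k)$. A version without
monotonicity is given in \cite{SalaToma03}, and applications to convex
optimization in \cite[Lem.~3]{DaviYin14} and \cite[Lem.~1]{LeeWrig18}. These
results do not account for unsuccessful iterations, and we know of no proof of
the complete theorem of \cite{GratSimToin25} other than the original one.

This note gives a simpler proof, which relies on none of the above results. We
concede the first $m$ iterations and apply the standard count to the others. The
concession is negligible as $\epsilon$ tends to zero, while the constant in the
count is now the decrease remaining after iteration $m$, which is as small as we
wish. Splitting a convergent series into a fixed head and a small tail is a
textbook device, familiar from proofs of Olivier's theorem and of dominated
convergence for series, and we claim no novelty for it. Our contribution is to
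show that it can be combined with a pointwise bound on the optimality measure to
remove most of the steps of the original proof, and one of its assumptions.

Section~\ref{arg-s} contains the theorem and its proof. Two applications of the
argument follow in Section~\ref{algos-s}, and Section~\ref{ex-s} discusses the
range of $\epsilon$ for which the explicit bound holds.

\medskip\noindent
{\bf Notation.} For $a(\epsilon)\geq 0$ and $b(\epsilon)>0$, we write
$a=\calO(b)$ if $a/b$ stays bounded as $\epsilon\rightarrow 0$, and $a=o(b)$ if
$a/b$ tends to zero. The number of elements of a set $\calS$ is $|\calS|$.
Numbered references to \cite{GratSimToin25}, and our comments on its proof,
concern the arXiv version dated 16 August 2024.

\section{A counting argument for sequences}\label{arg-s}

Consider an infinite sequence of iterates $\{x_k\}_{k\geq 0}$, with objective
values $f_k=f(x_k)$ and optimality measures $\omega_k=\omega(x_k)\geq 0$. The
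successful iterations are those where the iterate moves, and we set
\[
\calS=\{k\geq 0\mid x_{k+1}\neq x_k\}
\quad\mbox{and}\quad
\calS_k=\calS\cap\{0,\ldots,k\}.
\]
The quantity to be bounded is, for $\epsilon>0$,
\[
k(\epsilon)=\min\{k\geq 0\mid \omega_k\leq\epsilon\}.
\]
When $\calS_k$ is not empty, $\ell(k)$ is the largest index not exceeding the
median of $\calS_k$. Thus at least half of the elements of $\calS_k$ lie in
$[\ell(k),k]$ and at least half in $[0,\ell(k)]$.

\bigskip\noindent
\framebox[\textwidth]{\parbox{0.95\textwidth}{
\begin{theorem}[Gratton, Sim and Toint]\label{result}\rm
Assume that $\{f_k\}$ is non-increasing and bounded below and that, for some
constants $\beta>0$, $\kappa_d\in(0,1]$, $\kappa_a\geq 1$ and
$\kappa_b,\kappa_c\geq 0$,
\begin{equation}\label{succ}
f_k-f_{k+1}\geq\kappa_d\,\omega_k^\beta \quad\mbox{if } k\in\calS
\end{equation}
and
\begin{equation}\label{growth}
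k\leq\kappa_a|\calS_k|+\kappa_b|\log(\omega_k)|+\kappa_c
\quad\mbox{if } \omega_k>0.
\end{equation}
Then
\begin{equation}\label{limomega}
\lim_{k\rightarrow\infty}\omega_k=0
\end{equation}
and
\begin{equation}\label{littleo}
k(\epsilon)=o\big(\epsilon^{-\beta}\big).
\end{equation}
In addition, unless $k(\epsilon)$ is constant for all small enough $\epsilon$,
\begin{equation}\label{explicit}
k(\epsilon)\leq\kappa_a\max\left[1,
\frac{2(f_{\ell(k(\epsilon)-1)}-f_{k(\epsilon)})}{\kappa_d\,\epsilon^\beta}\right]
+\kappa_b|\log(\epsilon)|+\kappa_a+\kappa_c
\end{equation}
for all small enough $\epsilon$, and
\begin{equation}\label{limdiff}
\lim_{\epsilon\rightarrow 0}\big(f_{\ell(k(\epsilon)-1)}-f_{k(\epsilon)-1}\big)=0.
\end{equation}
\end{theorem}}}

\bigskip\noindent
{\bf Proof.}
Let $f_\infty=\lim_k f_k$. No iteration increases $f$, so (\ref{succ}) gives the
standard count
\begin{equation}\label{count}
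\big|\{j\in\calS\mid m\leq j<n,\ \omega_j\geq\epsilon\}\big|
\leq\frac{f_m-f_n}{\kappa_d\,\epsilon^\beta}
\qquad(\epsilon>0,\quad 0\leq m<n\leq\infty).
\end{equation}
We use it three times.

\medskip\noindent
(i) If $\omega_m>0$, the iterates must leave $x_m$, since the right-hand side of
(\ref{growth}) would otherwise be constant for $k\geq m$. The first iteration to
do so is counted in (\ref{count}) when $\epsilon=\omega_m$ and $n=\infty$. Hence
\begin{equation}\label{gap}
\kappa_d\,\omega_m^\beta\leq f_m-f_\infty .
\end{equation}
This also holds if $\omega_m=0$, and proves (\ref{limomega}). In particular,
$k(\epsilon)$ is finite and $\{\omega_k\}$ is bounded.

\medskip\noindent
(ii) For small $\epsilon$, we therefore have $\epsilon<\omega_j\leq 1/\epsilon$
for all $j<k(\epsilon)$. Let $N(\epsilon)$ be the number of successful
iterations $j<k(\epsilon)$. Then (\ref{growth}) at $k=k(\epsilon)-1$ gives
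\begin{equation}\label{total}
k(\epsilon)\leq\kappa_aN(\epsilon)+\kappa_b|\log(\epsilon)|+\kappa_c+1
\end{equation}
(which is trivial if $k(\epsilon)=0$). For any $m\geq 0$, all but at most $m$ of
these $N(\epsilon)$ iterations are counted in (\ref{count}) with $n=\infty$, so
that
\begin{equation}\label{restart}
\epsilon^\beta N(\epsilon)\leq m\,\epsilon^\beta+\frac{f_m-f_\infty}{\kappa_d}.
\end{equation}
Letting $\epsilon\rightarrow 0$ and then $m\rightarrow\infty$ shows that
$N(\epsilon)=o(\epsilon^{-\beta})$, and (\ref{littleo}) follows from
(\ref{total}).

\medskip\noindent
(iii) If $k(\epsilon)$ is not eventually constant, it tends to infinity, being
monotone and integer. Every $\omega_m$ is then positive, and $\calS$ is infinite
by (i). Thus $\ell(k)\geq\frac12|\calS_k|-1$ tends to infinity with $k$, and
both terms in (\ref{limdiff}) tend to $f_\infty$. Finally, for
$m=\ell(k(\epsilon)-1)$ and $n=k(\epsilon)$, the left-hand side of (\ref{count})
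is at least $\frac12N(\epsilon)$. Inserting this bound on $N(\epsilon)$ in
(\ref{total}) gives (\ref{explicit}), because $\kappa_a\geq 1$.
\hfill$\Box$

\bigskip\noindent
The proof in \cite{GratSimToin25} first separates three situations: some
$\omega_k$ vanishes, none does and $\calS$ is finite, or none does and $\calS$
is infinite. In the last, it proves (\ref{limomega}) along $\calS$ and then
extends it to all iterations. The inequality (\ref{gap}) replaces all of this.
It also makes unnecessary the further assumption of \cite{GratSimToin25} that
$k\notin\calS$ whenever $\omega_k=0$, which we have dropped from the statement.

The original proof then reaches (\ref{littleo}) through the median, the bound
(\ref{explicit}), the limit (\ref{limdiff}) and a second case distinction on
$k(\epsilon)$. Here (\ref{littleo}) is established at the end of (ii), before
any of these appear. The median in (iii) is the idea of \cite{GratSimToin25},
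and we need it only because (\ref{explicit}) and (\ref{limdiff}) are stated in
terms of it.

Note also that we use (\ref{growth}) at $k(\epsilon)-1$, whereas
\cite[(2.12)]{GratSimToin25} uses it at $k(\epsilon)$ and replaces
$\omega_{k(\epsilon)}$ by $\epsilon$ in the logarithmic term. That replacement
is not justified when $\kappa_b>0$, since $0<\omega_{k(\epsilon)}<\epsilon<1$
implies $|\log(\omega_{k(\epsilon)})|>|\log(\epsilon)|$. Stepping back by one
iteration closes this small gap without changing the constants.

\section{Application to complexity bounds}\label{algos-s}

Since Theorem~\ref{result} has the conclusions of \cite[Th.~2.1]{GratSimToin25}
under fewer assumptions, it applies wherever that result does. We only mention
two consequences of the proof itself.

\subsection{Steepest descent}

Let $f$ be bounded below and have a Lipschitz continuous gradient with constant
$L$. The iteration $x_{k+1}=x_k-\nabla f(x_k)/L$ satisfies
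$f_k-f_{k+1}\geq\omega_k^2/(2L)$ for all $k$, where
$\omega_k=\|\nabla f(x_k)\|$ \cite[Section~1.2.3]{Nest04}. The standard bound
$k(\epsilon)\leq 2L(f_0-f_\infty)\epsilon^{-2}$ follows. Viewing $x_m$ as the
starting point, the same bound gives
\[
k(\epsilon)\leq m+2L(f_m-f_\infty)\,\epsilon^{-2}
\quad\mbox{for every } m\geq 0,
\]
and so $k(\epsilon)=o(\epsilon^{-2})$. Thus \emph{the refined bound is a
corollary of the standard one}, provided the latter is written with the limit
$f_\infty$ of the run rather than with a global lower bound on $f$.

\subsection{Runs with a known rate of decrease}

The authors of \cite{GratSimToin25} ask whether their bound can be improved for
specific methods by quantifying its numerator. In (\ref{explicit}), this
numerator depends on the unknown $k(\epsilon)$. By contrast, (\ref{total}) and
(\ref{restart}) give, for small $\epsilon$,
\begin{equation}\label{minbound}
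k(\epsilon)\leq\kappa_a\min_{m\geq 0}
\left[m+\frac{f_m-f_\infty}{\kappa_d\,\epsilon^\beta}\right]
+\kappa_b|\log(\epsilon)|+\kappa_c+1,
\end{equation}
which converts any rate for $\{f_k\}$ into a complexity bound. For instance, if
$m^\gamma(f_m-f_\infty)$ is bounded for some $\gamma>0$, the choice
$m=\lceil\epsilon^{-\beta/(1+\gamma)}\rceil$ yields
\[
k(\epsilon)=\calO\big(\epsilon^{-\beta/(1+\gamma)}\big).
\]
In the slow example of \cite[Section~4]{GratSimToin25}, one has
$\omega_k=k^{-1/2-\delta}$ and $f_k-f_{k+1}=\alpha\,\omega_k^2$ for $k\geq 1$
and some $\alpha,\delta>0$. Hence $\beta=2$ and $\gamma=2\delta$, and we recover
the exact order $\epsilon^{-2/(1+2\delta)}$ of $k(\epsilon)$.

\section{How small must $\epsilon$ be?}\label{ex-s}

We have read the restriction to small $\epsilon$ in
\cite[Th.~2.1]{GratSimToin25} as also applying to (\ref{explicit}). Our
derivation of this bound needs $\epsilon<\omega_0$, so that
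$\calS_{k(\epsilon)-1}$ is not empty, and $\omega_j\leq 1/\epsilon$ for all $j$.
In view of (\ref{gap}), it is therefore valid as soon as
\[
\epsilon<\omega_0
\quad\mbox{and}\quad
\epsilon^\beta(f_0-f_\infty)\leq\kappa_d.
\]
The second condition is not needed if $\kappa_b=0$, but the following example
shows that it cannot be omitted in general. Let $\beta=\kappa_a=\kappa_d=1$,
$\kappa_b=40/\log(4)$ and $\kappa_c=0$, and define
\[
\omega_k=4\quad(k\leq 40),\qquad
\omega_k=4^{40-k}\quad(k>40),\qquad
x_k=f_k=\sum_{j\geq\max[k,40]}\omega_j.
\]
Then $\calS=\{40,41,\ldots\}$, $\omega_k$ is a function of $x_k$, and
(\ref{succ}) holds with equality. Condition (\ref{growth}) holds because
$|\calS_k|\geq k-39$ and $\kappa_b|\log(\omega_k)|\geq 40$ for all $k$. No
$\omega_k$ vanishes, so the additional assumption of \cite{GratSimToin25} is
satisfied and $k(\epsilon)$ tends to infinity. For $\epsilon=\frac12$, however,
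we have $k(\epsilon)=41$, $\ell(40)=40$ and $f_{40}-f_{41}=4$, and the
right-hand side of (\ref{explicit}) is $16+20+1=37$. A version of the theorem
asserting (\ref{explicit}) for every $\epsilon\in(0,1)$ would thus be false.

\section{Conclusion}

All the conclusions of the theorem of Gratton, Sim and Toint follow from the
standard count (\ref{count}), once it is allowed to start at an arbitrary
iteration. The resulting proof is shorter, uses one assumption fewer, and
provides the bound (\ref{minbound}) together with an explicit range of accuracies.

As in \cite{GratSimToin25}, the result concerns a fixed run. The speed at which
$\epsilon^\beta k(\epsilon)$ tends to zero is controlled through
$f_m-f_\infty$, whose decay need not be uniform over a class of problems. There
is therefore no conflict with lower bounds, such as those of
\cite{CartGoulToin22}, in which the objective function is chosen after
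$\epsilon$.

\end{document}
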